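# A threshold for the number of stable Belief Propagation fixed points in Ising models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation (BP) can serve as a memory, in which each stable fixed point stands for one pattern. We ask how many such points an Ising model with $n$ spins can have. Let $J$ be the Jacobian of BP at a fixed point, $|J|$ its entrywise absolute value and $\rho$ the spectral radius. We prove that, for $0<\gamma\le1/2$, at most $\gamma^{-Cn}$ fixed points satisfy $\rho(|J|)\le1-\gamma$. The constant $C$ is absolute, and the graph, couplings and fields are arbitrary. For a ferromagnet in fields of any sign, this covers all the fixed points with spectral gap at least $\gamma$. The value $1$ is a threshold: for every $\epsilon>0$, some model with $50N$ spins has $N^N$ fixed points that are stable for the undamped parallel algorithm and satisfy $\rho(|J|)<1+\epsilon$.## 1 Introduction

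Furtlehner, Lasgouttes and de La Fortelle [3] proposed to reconstruct road traffic by running BP on an Ising model built from historical data. In their approach the fixed points of the algorithm matter more than the Gibbs measure, since each stable one is meant to represent a congestion pattern. They expressed the Jacobian $J$ at a fixed point in terms of its beliefs. They also expected, by analogy with spin glasses, that the number of states would be governed by frustration and could grow exponentially with the size of the system.

It is not obvious that this number is at most exponential, even without frustration. A fixed point is a vector of $n$ real log-odds, which may lie on arbitrarily many different scales, and about $n^2/2$ couplings are available to tune them.

Three kinds of results are known. The first gives conditions under which the fixed point is unique [11], or describes the best one for a ferromagnet whose fields all have the same sign [7]. The second concerns particular encodings, such as the Hopfield-like models of [2]. The third is algebraic: after the enumerations of [6], Watanabe [13, 14] computed the number of complex fixed points and showed that it bounds the number of real ones for all parameters. This bound is exponential in $n$ when the degrees are bounded, but it is $2^{\Theta(n^2)}$ on the complete graph.

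We obtain here a bound that depends only on $n$ and on a stability margin. The relevant quantity is $\rho(|J|)$. It equals $\rho(J)$ for a ferromagnet. In general, $\rho(|J|)<1$ is the classical condition for the linearized iteration to converge under arbitrary asynchronous updates [1], and it is implied by the sufficient stability condition of [3]. The largest possible number of stable fixed points with $\rho(|J|)\le r$ turns out to be $e^{\Theta(n)}$ for each fixed $r\in(0,1)$, and $e^{\Omega(n\log n)}$ for each $r>1$. The upper bound is the main result. It holds for every model, with no randomness or genericity assumption.

The paper is organized as follows. Section 2 defines the model and states the results. Section 3 collects the tools, among them a bound on the linear response in terms of the spectral gap. Section 4 proves the upper bound, and Section 5 constructs the models that lie above the threshold. Section 6 lists what remains open.

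## 2 The model and the counting problem

### 2.1 The belief propagation algorithm

Let $(\mathcal V,\mathcal E)$ be a simple graph with $n$ vertices, and $\mathcal V(i)$ the set of neighbors of $i$. An Ising model is a law
$$p(\tau)\propto\exp\Big(\sum_ih_i\tau_i+\sum_{ij\in\mathcal E}w_{ij}\tau_i\tau_j\Big),\qquad\tau\in\{0,1\}^{\mathcal V},$$
with real fields $h_i$ and real couplings $w_{ij}\neq0$. It is a *ferromagnet* if all $w_{ij}>0$. Put
$$\beta_{ij}=e^{w_{ij}}-1,\qquad L(a)=\frac{e^a}{1+e^a},\qquad g_{ij}(a)=\log\big(1+\beta_{ij}L(a)\big).$$
In log-odds form, BP updates all the messages simultaneously by
$$u_{i\to j}\leftarrow g_{ij}(a_{i\to j}),\qquad a_{i\to j}=h_i+\sum_{k\in\mathcal V(i)\setminus j}u_{k\to i}.$$
At a fixed point, the belief that $\tau_i=1$ is $b_i=L(x_i)$, where $x_i=h_i+\sum_ku_{k\to i}$. The pair belief is
$$b_{ij}(\tau_i,\tau_j)\propto\exp(a_{i\to j}\tau_i+a_{j\to i}\tau_j+w_{ij}\tau_i\tau_j).$$
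Let $c_{ij}$ be its covariance, $\sigma_i^2=b_i(1-b_i)$, and $\kappa_{ij}=c_{ij}/(\sigma_i\sigma_j)$. The *slope* of a message is
$$s_{i\to j}=g_{ij}'(a_{i\to j})=L(a_{i\to j}+w_{ij})-L(a_{i\to j})=\frac{c_{ij}}{\sigma_j^2}=\kappa_{ij}\frac{\sigma_i}{\sigma_j}.\tag{2.1}$$
It has the sign of $w_{ij}$ and modulus less than $1$.

The Jacobian $J$ has entry $s_{i\to j}$ in row $i\to j$ and column $k\to i$ for $k\ne j$, and zeros elsewhere [3, 8]. The fixed point is *stable* if $\rho(J)<1$. Multiplying the coordinate $i\to j$ by $\sigma_j$ turns $J$ into the matrix $B(\kappa)$, which has the same pattern and entries $\kappa_{ij}$.

Flipping a spin, $\tau_i\mapsto1-\tau_i$, or moving one-body factors between edges and vertices, acts on the messages by sign changes and translations. These operations preserve the fixed points, $|\kappa|$, $\rho(J)$ and $\rho(|J|)$.

### 2.2 Statement of the results

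**Theorem 2.1.** *There is an absolute constant $C$ such that, for $0<\gamma\le1/2$, every Ising model on $n$ vertices has at most $\gamma^{-Cn}$ fixed points with $\rho(|J|)\le1-\gamma$. In particular, a ferromagnet with arbitrary fields has at most $\gamma^{-Cn}$ fixed points with $\rho(J)\le1-\gamma$.*

**Theorem 2.2.** *For all $N\ge1$ and $\epsilon>0$, there is an Ising model on $50N$ vertices, with $N$ distinguished vertices $i_1,\dots,i_N$, that has the following property. For every $k\in\{1,\dots,N\}^N$, some stable fixed point satisfies $\rho(|J|)<1+\epsilon$ and*
$$\Big|b_{i_l}-\frac{k_l}{N+1}\Big|<\epsilon,\qquad l=1,\dots,N.$$

Let $\mathcal N_r(n)$ be the largest number of stable fixed points with $\rho(|J|)\le r$ in a model on $n$ vertices.

**Corollary 2.3.** *If $0<r<1$, then $2^{\lfloor n/4\rfloor}\le\mathcal N_r(n)\le C_r^{\,n}$ for some constant $C_r$. If $r>1$ and $n\ge 50$, then $\mathcal N_r(n)\ge\lfloor n/50\rfloor^{\lfloor n/50\rfloor}$.*

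*Proof.* Only the first lower bound remains to be checked. On the complete graph with four vertices, take $w$ large and $h=-3w/2$. The equation $u=g(h+2u)$ has a solution near $0$ and another near $w$, both with slopes $O(e^{-w/2})$. Take disjoint copies, and complete with isolated vertices. ∎

## 3 Some general properties of the fixed points

### 3.1 The beliefs as coordinates

The following parametrization is standard [15, 16]. Since $\sup|g_{ij}'|<1$, the equations
$$x_i=a_{i\to j}+g_{ij}(a_{j\to i}),\qquad x_j=a_{j\to i}+g_{ij}(a_{i\to j})$$
have a unique solution for each $(x_i,x_j)$. So every $x\in\mathbb R^{\mathcal V}$ defines messages, slopes and pair beliefs. The fixed points are the solutions of
$$\Phi_i(x):=x_i-\sum_{j\in\mathcal V(i)}u_{j\to i}(x)=h_i .$$

Let $\Delta$ denote the difference between two values of $x$, and $\bar s$ the corresponding secant slopes of $g_{ij}$. Then
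$$\Delta a_{i\to j}=\frac{\Delta x_i-\bar s_{j\to i}\Delta x_j}{1-\bar s_{i\to j}\bar s_{j\to i}},\qquad\text{so that}\qquad\Delta x_i\ge|\Delta x_j|\ \Rightarrow\ \Delta a_{i\to j}\ge0.\tag{3.1}$$
In infinitesimal form this gives
$$\frac{\partial u_{j\to i}}{\partial x_i}=-\frac{\kappa_{ij}^2}{1-\kappa_{ij}^2},\qquad\frac{\partial u_{j\to i}}{\partial x_j}=\frac{s_{j\to i}}{1-\kappa_{ij}^2}.\tag{3.2}$$
Moreover $|g''/g'|=|1-L(a+w)-L(a)|\le1-|g'|$. Since $\kappa_{ij}^2=s_{i\to j}s_{j\to i}$, it follows that
$$\Big|\frac{\partial\log\kappa_{ij}^2}{\partial x_i}\Big|\le\frac{1-|s_{i\to j}|+(1-|s_{j\to i}|)|s_{i\to j}|}{1-\kappa_{ij}^2}=1 .$$
Also $|\partial\log\sigma_i^2/\partial x_i|\le1$. Hence:

**(R)** *If each $x_i$ moves by at most $\eta$, then each $\sigma_i^2$ and $|\kappa_{ij}|$ changes by a factor at most $e^\eta$, and each slope by a factor at most $e^{2\eta}$.*

The map $\Phi-h$ is the gradient, with respect to $b$, of the Bethe free energy [17]
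$$F(b)=\sum_i\big(\varphi(b_i)-h_ib_i\big)+\sum_{ij\in\mathcal E}f_{\beta_{ij}}(b_i,b_j).$$
Here $\varphi(b)=b\log b+(1-b)\log(1-b)$, and $f_\beta$ is the symmetric function determined by
$$f_\beta(a,0)=0,\qquad\partial_bf_\beta(a,b)=-\log\Big(1+\beta\,\frac{a-\pi}{1-b}\Big),\qquad\pi-ab=\beta(a-\pi)(b-\pi),\tag{3.3}$$
where $\pi$ is the $(1,1)$ entry of the pair belief with marginals $a$ and $b$. By (3.2), the normalized Hessian $(\sigma_i\sigma_j\,\partial_i\partial_jF)$ is the matrix $H(\kappa)$ of the quadratic form
$$\xi^TH(\kappa)\xi=\sum_i\xi_i^2+\sum_{ij\in\mathcal E}\frac{\kappa_{ij}^2(\xi_i^2+\xi_j^2)-2\kappa_{ij}\xi_i\xi_j}{1-\kappa_{ij}^2}.\tag{3.4}$$

### 3.2 Stability and linear response

In this subsection $\kappa_{ij}\in[0,1)$ are arbitrary weights with $\rho(B(\kappa))\le1-\gamma$, where $0<\gamma\le1$. This condition is preserved when weights are decreased or vertices are deleted. All walks are non-backtracking, and the weight of a walk is the product of the $\kappa$'s along it. Let $G_{ij}$ be the total weight of the walks from $i$ to $j$, including the trivial one when $i=j$.

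The first proposition is a form of the Ihara–Bass relation used in [15].

**Proposition 3.1.** *The matrix $H(\kappa)$ is positive definite, its inverse is $G$, and $\sum_{ij\in\mathcal E}\kappa_{ij}<n$.*

*Proof.* Given $y$, solve $\xi_{i\to j}=\kappa_{ij}(y_i+\sum_{k\ne j}\xi_{k\to i})$ and put $\psi_i=y_i+\sum_k\xi_{k\to i}$, so that $\psi=Gy$. From $\xi_{i\to j}=\kappa_{ij}(\psi_i-\xi_{j\to i})$ we get
$$\xi_{i\to j}=\frac{\kappa_{ij}\psi_i-\kappa_{ij}^2\psi_j}{1-\kappa_{ij}^2},\tag{3.5}$$
and therefore $H(\kappa)\psi=y$. In the same way $H(z\kappa)$ is invertible for all $z\in[0,1]$. Since $H(0)=I$, the matrix $H(\kappa)$ is positive definite. Finally, $0<\mathbf 1^TH\mathbf 1=n-\sum2\kappa_{ij}/(1+\kappa_{ij})$. ∎

A spectral gap does not bound $\|G\|$: on a large star $B$ is nilpotent, while $\|G\|$ can be of order $n$. We show that deleting a few vertices restores a bound. The first step concerns the diagonal.

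**Proposition 3.2.** *For every vertex $i$, $G_{ii}\le12/\gamma$.*

*Proof.* Let $i$ maximize $G_{ii}$. Call a closed walk at $i$ *cyclic* if its first and last edges differ, and let $z_k$ be the total weight of the cyclic walks of length $k$.

Color the edges at $i$ red or blue at random. For some coloring, the closed walks of length $k$ that start red and end blue have weight at least $z_k/4$. They can be concatenated freely, so $z_k/4\le\rho(B)^k$. Consequently
$$Z=\sum_kz_k\le\frac4\gamma,\qquad Z'=\sum_kkz_k\le\frac4{\gamma^2}.$$

Let $\ell_j$ be the weight of the closed walks at $i$ whose first and last edges are both $ij$, and let $\ell=\sum_j\ell_j$. Thus $G_{ii}=1+Z+\ell$. Let $o_{ij}$ be the weight of the nontrivial closed walks at $i$ whose first and last edges both differ from $ij$. Then $\ell_j=\kappa_{ij}^2o_{ji}$.

The closed walks that use $ij$ at exactly one of their two ends have the same total weight at $i$ and at $j$, as one sees by shifting the base point. Hence
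$$0\le G_{ii}-G_{jj}=(1-\kappa_{ij}^2)(o_{ij}-o_{ji}),$$
and so $\ell_j\le o_{ij}\le Z+\ell-\ell_j$.

For $j\neq j'$, a walk counted in $\ell_j$ followed by one counted in $\ell_{j'}$ is cyclic. A cyclic walk of length $k$ arises in at most $k$ such ways, so $\sum_j\ell_j(\ell-\ell_j)\le Z'$. Therefore
$$\ell^2=\sum_j\ell_j^2+\sum_j\ell_j(\ell-\ell_j)\le Z\ell+2Z'.$$
This gives $\ell\le Z+\sqrt{2Z'}\le7/\gamma$. ∎

**Proposition 3.3.** *There are numbers $\chi_i\ge1$ with $\sum_i\log\chi_i\le n\log(300/\gamma)$ and the following property. For every $T$, the matrix $G$ of any subgraph whose vertices all satisfy $\chi_i\le T$ has norm at most $T$.*

*Proof.* We use a potential argument, in the spirit of the pinning lemma of [9]. Let $\psi=G\mathbf 1$. Delete a vertex $i$ at which $\psi$ is largest, set $\chi_i=\psi_i$, and repeat on the remaining graph. The successive maxima are nonincreasing. So the graph induced on $\{\chi_i\le T\}$ has all row sums of $G$ at most $T$, which proves the norm bound.

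Consider one deletion. Let $\psi_{i\setminus j}$ be the weight of the walks from $i$ that do not start with $ij$. Then $\psi_i=\psi_{i\setminus j}+\kappa_{ij}\psi_{j\setminus i}$, and
$$0\le\psi_i-\psi_j=(1-\kappa_{ij})(\psi_{i\setminus j}-\psi_{j\setminus i}).$$
It follows that $\psi_{i\setminus j}\ge\psi_i/2$.

Let $\nu$ be the weight of the walks that end at $i$ and do not visit it earlier. Cutting walks at their first visit to $i$ shows that $\psi_i\le\nu G_{ii}$, and that the walks visiting $i$ weigh at least $\nu\psi_i/2$. By Proposition 3.2, the deletion lowers $\mathbf 1^TG\mathbf 1$ by at least $\gamma\psi_i^2/24$.

At every stage $\mathbf 1^TG\mathbf 1\le n\max\psi$. So at most $48n/(\gamma T)$ vertices have $\chi_i\in(T,2T]$, and at most $96n/(\gamma T)$ have $\chi_i>T$. Integrating this tail bound gives $\sum_i\log\chi_i\le n(1+\log(96/\gamma))$. ∎

### 3.3 A common upper bound for many vectors

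The next proposition is a weighted variant of the container argument of Kleitman and Winston [5].

**Proposition 3.4.** *Let $W_{ij}\ge0$ be edge weights, and put $\mathcal W(m)=\sum_{ij\in\mathcal E}W_{ij}\min(m_i,m_j)$. Let $\mathcal M\subset(0,1]^n$ be a finite set on which $\mathcal W\le4n$. There is a vector $\bar m$ with $\mathcal W(\bar m)\le14n$ such that at least $e^{-6n}|\mathcal M|$ elements of $\mathcal M$ satisfy $m\le\bar m$.*

*Proof.* Give each edge an independent exponential time $\theta_{ij}$ of rate $W_{ij}$. Say that $m$ is *accepted* if $\min(m_i,m_j)<\theta_{ij}$ for all edges. This has probability at least $e^{-4n}$.

For a word $\omega\in\{0,1\}^n$, run the following process during the time interval $[0,1]$. All vertices start alive. At time $\theta_{ij}$, if $i$ and $j$ are both alive, the next letter of $\omega$ selects one of them, which dies. Let $\bar m^\omega_i$ be the time of death of $i$, or $1$ if $i$ survives. Every accepted $m$ lies below some $\bar m^\omega$: it suffices to select each time an endpoint whose coordinate is less than $\theta_{ij}$.

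For fixed $\omega$, the quantity $\mathcal W(\bar m^\omega)$ is the time integral of the total death rate, and there are fewer than $n$ deaths. By lack of memory, it is stochastically dominated by a sum of $n$ independent standard exponentials. Thus $\mathbb E\,e^{\mathcal W(\bar m^\omega)/2}\le2^n$. The probability that $\mathcal W(\bar m^\omega)>14n$ for some $\omega$ is therefore at most $4^ne^{-7n}\le e^{-4n}/2$.

So there is a realization in which no $\mathcal W(\bar m^\omega)$ exceeds $14n$ and at least $e^{-4n}|\mathcal M|/2$ vectors are accepted. One word serves a fraction $2^{-n}$ of them. ∎

## 4 Counting the fixed points below the threshold

It is enough to prove Theorem 2.1 for ferromagnets, by a covering argument like the one used for Gaussian models in [12]. Take two copies of the model, and let each negative edge cross between the copies. Every fixed point lifts to this double cover. Flipping all the spins of the second copy gives a ferromagnet on $2n$ vertices. Its Jacobian is the lift of $|J|$, whose powers have the same row sums as those of $|J|$. Its spectral radius is thus $\rho(|J|)$.

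We therefore fix a ferromagnet and a finite family of fixed points with $\rho(J)\le1-\gamma$, and we set $\delta=\gamma/100$. We first extract a subfamily containing a fraction $\gamma^{O(n)}$ of these points. We then show that any two of its members coincide.

### 4.1 Sorting the fixed points

At the cost of a factor $2^n$, we may assume that the set $\{i:b_i>1/2\}$ is the same throughout the family. Flip these spins. The beliefs, now written $m_i$, are all at most $1/2$, and edges may have either sign. We keep this orientation, except in Proposition 4.3. A vertex is *dilute* if $m_i\le\delta$. Note that $L(a_{i\to j})=b_{ij}(1,0)/(1-m_j)\le2m_i$.

On a negative edge put $W_{ij}=-\beta_{ij}\in(0,1)$, and put $W_{ij}=0$ on positive edges. For a negative edge we have $b_{ij}(1,0)\ge m_i/2$ and $b_{ij}(0,1)\ge m_j/2$, so (3.3) gives $|\kappa_{ij}|\ge W_{ij}\sqrt{m_im_j}/4$. By Proposition 3.1, $\mathcal W(m)\le4n$.

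On a positive edge with two dilute endpoints, define
$$\hat s_{i\to j}=\frac{\beta_{ij}L(a_{i\to j})}{1+\beta_{ij}L(a_{i\to j})}=\frac{c_{ij}}{m_j\,b_{ij}(0,0)},\qquad\hat\kappa_{ij}=\sqrt{\hat s_{i\to j}\hat s_{j\to i}}<1 .$$
Put $\hat s=\hat\kappa=0$ on all other edges. Then
$$\hat s_{i\to j}=\hat\kappa_{ij}\sqrt{m_i/m_j}.\tag{4.1}$$
Since $b_{ij}(0,0)\ge(1-m_i)(1-m_j)$ on a positive edge, we have $\hat\kappa_{ij}\le|\kappa_{ij}|/(1-\delta)$. Hence $\rho(B(\hat\kappa))\le1-\gamma/2$.

Finally, let $t_i=\sum_j\kappa_{ij}^2$ and $A_l=4^{2^l}$ for $l\geq 0$.

**Proposition 4.1.** *There are a subfamily containing a fraction at least $\gamma^{Cn}$ of the fixed points, numbers $k_i\ge0$ and integer ranks $l_i\ge0$, such that any two members $x,x'$ of the subfamily satisfy the following.*

*(a) For disjoint sets $S,S'$ of vertices,*
$$\sum_{i\in S,\,j\in S'}W_{ij}m_im_j'\le\sum_{i\in S}k_im_i+\sum_{j\in S'}k_jm_j'.$$

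*(b) At each member, $1+t_i+k_i\le A_{l_i}$. Moreover, the matrix $G$ built from $\hat\kappa$ on any set of vertices of rank at most $l$ has norm at most $A_l$.*

*(c) For each $i$, either $|x_i-x_i'|<\delta$, or else $|x_i-x_i'|\ge A_{l_i}^{20}$ and $i$ is dilute at both points.*

*Proof.* Apply Proposition 3.4, and let $k_i=\sum_jW_{ij}\min(\bar m_i,\bar m_j)$. Then $\sum_ik_i\le28n$. Assertion (a) follows from $m_im_j'\le\min(\bar m_i,\bar m_j)(m_i+m_j')$.

For each remaining fixed point, apply Proposition 3.3 to $\hat\kappa$. Let $l_i$ be the least $l\ge0$ such that $A_l\ge\max(\chi_i,1+t_i+k_i)$. We have $\sum_it_i\le2n$ and $A_{l+1}=A_l^2$, so concavity of the logarithm gives
$$\sum_il_i\le\sum_i\log A_{l_i}=O\big(n\log(1/\gamma)\big).\tag{4.2}$$
There are thus $\gamma^{-O(n)}$ possible vectors of ranks. Keeping the most frequent one gives (b).

Now let $q_i=\lfloor|x_i|/\delta\rfloor$ and $q^*=\lceil\delta^{-1}\log(1/\delta)\rceil$. For each $i$, record $\min(q_i,q^*)$ and the residue of $q_i$ modulo $\lceil A_{l_i}^{20}/\delta\rceil+1$. By (4.2) there are $\gamma^{-O(n)}$ possible records, and we keep the most frequent one. If $q_i=q_i'$, the first case of (c) holds. Otherwise both integers are at least $q^*$ and they differ by a multiple of the modulus, which gives the second case. ∎

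Fix two members $x,x'$ of this subfamily. Primes refer to $x'$. We write $d=x-x'$, $\Delta u=u-u'$ and $\Delta a=a-a'$. By (c), the vertices split into
$$\Lambda=\{|d_i|<\delta\},\qquad S=\{d_i\ge A_{l_i}^{20}\},\qquad S'=\{d_i\le-A_{l_i}^{20}\}.$$
Exchanging $x$ and $x'$ exchanges $S$ and $S'$. Define
$$M=\sum_{i\in S}A_{l_i}m_i,\qquad P=\sum_{i\in S,\ j\in\Lambda\cap\mathcal V(i)}|c_{ij}|\,|d_j|,$$
and define $M',P'$ symmetrically. We will show that the forces acting on $S\cup S'$ are at most a constant times $M+M'$, and that such forces are too weak to produce displacements as large as $A_{l_i}^{20}$.

### 4.2 The vertices that hardly move

**Proposition 4.2.** *For an edge with $i\in S$ and $j\in\Lambda$,*
$$\Delta u_{j\to i}\le2|s_{j\to i}|\,|d_j|,\qquad\min(1,|\Delta u_{i\to j}|)\le3|s_{i\to j}|.$$

*Proof.* By (3.1), $\Delta a_{i\to j}\ge0$. Hence
$$\Delta u_{j\to i}=\bar s_{j\to i}\big(d_j-\bar s_{i\to j}\Delta a_{i\to j}\big)\le\bar s_{j\to i}d_j .$$
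If $\Delta u_{j\to i}>0$, this also shows that $|\Delta a_{j\to i}|\le|d_j|<\delta$, and then $|\bar s_{j\to i}|\le e^\delta|s_{j\to i}|$. The first inequality follows.

Next, $\Delta a_{i\to j}\ge0$ implies $|\Delta u_{i\to j}|\le|\log(1+\beta_{ij}p)|$, where $p=L(a_{i\to j})\le2\delta$. The second inequality follows by comparison with $|s_{i\to j}|=|\beta_{ij}|\,p(1-p)/(1+\beta_{ij}p)$. ∎

Messages entering $\Lambda$ may change by much more than $1$. The next proposition shows that they can nevertheless be truncated at $1$. It is stated in the original, ferromagnetic orientation. Let $\Phi^\Lambda$ and $H^\Lambda$ refer to the subgraph induced on $\Lambda$. On $\Lambda$, put $x^-=\min(x,x')$ and $x^+=\max(x,x')$.

**Proposition 4.3.** *There is $z\in\mathbb R^\Lambda$ with $x^+\le z\le x^-+2\delta$ such that, for $y=L(z)-L(x^-)$,*
$$E:=\big\langle y,\ \Phi^\Lambda(z)-\Phi^\Lambda(x^-)\big\rangle\le4(P+P').$$

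*Proof.* Let $z$ minimize, over the indicated box, the Bethe free energy of $\Lambda$ with fields $\Phi^\Lambda(x^-)$. Put $\lambda=\Phi^\Lambda(z)-\Phi^\Lambda(x^-)$. By optimality, $\lambda_j\ge0$ unless $z_j=x_j^-+2\delta$, and $\lambda_j\le0$ unless $z_j=x_j^+$.

We claim that no message inside $\Lambda$ decreases from $x^-$ to $z$. Let $v=(u(x^-)-u(z))_+$. If $z_k=x_k^-+2\delta$, then $v_{k\to j}=0$ by (3.1). Otherwise $\lambda_k\ge0$, so the quantity $a_{k\to j}=\Phi_k^\Lambda+\sum_{i\in\Lambda\setminus j}u_{i\to k}$ decreases by at most $\sum_{i\ne j}v_{i\to k}$. By (R), it follows that $v\le e^{4\delta}J^\Lambda v$, where $J^\Lambda$ is the restriction of $J$. Since $e^{4\delta}(1-\gamma)<1$, we get $v=0$. Consequently $\lambda_j\le z_j-x_j^-\le1$.

Suppose that $\lambda_j>0$. Then $z_j=x_j^+$ and $y_j=|b_j-b_j'|$. By (3.2), $\Phi_j^\Lambda$ is nonincreasing in the coordinates other than $j$. Therefore
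$$\lambda_j\le\Phi_j^\Lambda(x^+)-\Phi_j^\Lambda(x^-)\le|\Phi_j^\Lambda(x)-\Phi_j^\Lambda(x')|\le\sum_{i\notin\Lambda}|\Delta u_{i\to j}|,$$
where the last step uses $\Phi(x)=\Phi(x')=h$. Combining the two bounds on $\lambda_j$,
$$E\le\sum_{j\in\Lambda}\sum_{i\notin\Lambda}|b_j-b_j'|\min(1,|\Delta u_{i\to j}|).$$
By (R), (2.1) and Proposition 4.2, a term with $i\in S$ is at most $e^\delta\sigma_j^2|d_j|\cdot3|c_{ij}|/\sigma_j^2$. The terms with $i\in S'$ are symmetric. ∎

Move the beliefs linearly from $L(x^-)$ to $L(z)$, with a parameter $\theta\in[0,1]$, and let $\xi_j(\theta)=y_j/\sigma_j(\theta)$. Along this path the log-odds stay within $2\delta$ of both $x$ and $x'$. By (3.4) and (R),
$$E=\int_0^1\xi(\theta)^TH^\Lambda(\kappa(\theta))\,\xi(\theta)\,d\theta,\qquad\tfrac12\sigma_j|d_j|\le\xi_j(\theta)\le\sigma_j,\tag{4.3}$$
and the same bounds hold with $\sigma_j'$.

**Proposition 4.4.** *We have $P+P'\le180(M+M')$. Moreover, if $S$ and $S'$ are empty, then $x=x'$.*

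*Proof.* Call an edge between $S$ and $\Lambda$ *weak* if $|\kappa_{ij}|\le1/2$. Consider the graph on $\Lambda\cup S$ formed by the edges inside $\Lambda$, with weights $\kappa(\theta)$, and the weak edges, with weights $|\kappa_{ij}|$. Its matrix $B$ has spectral radius at most $e^{2\delta}(1-\gamma)<1$. By Proposition 3.1, its form (3.4) is positive definite.

Evaluate this form at the vector equal to $\xi_j(\theta)$ on $\Lambda$ and to $32\sigma_i$ on $S$. By (2.1), $|\kappa_{ij}|\sigma_j\le\sigma_i$, so $\kappa_{ij}^2\xi_j^2\le|\kappa_{ij}|\sigma_i\xi_j$. A weak edge thus contributes at most
$$\tfrac43\,32^2\kappa_{ij}^2\sigma_i^2-32|\kappa_{ij}|\sigma_i\xi_j\ \le\ \tfrac43\,32^2\kappa_{ij}^2\sigma_i^2-16|c_{ij}||d_j|.$$
Integrating over $\theta$ and using Proposition 4.1(b), we obtain
$$16\sum_{\text{weak}}|c_{ij}||d_j|\le E+\tfrac43\,32^2M.$$
Each of the other edges between $S$ and $\Lambda$ satisfies $|c_{ij}||d_j|\le\sigma_i^2\le4\kappa_{ij}^2m_i$, so together they add at most $4M$. Hence $P\le E/16+90M$. Add the symmetric inequality for $P'$ and apply Proposition 4.3 to get the first assertion.

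If $S$ and $S'$ are empty, then $E\le0$. The form in (4.3) is positive definite, so $y=0$ and $x=x'$. ∎

### 4.3 The vertices that move far

We return to the orientation in which $m_i\le1/2$. Let $i\in S$, and consider the messages that it receives.

- If $j\in S$ and the edge is negative, or if $j\in S'$ and the edge is positive, then $\Delta u_{j\to i}\le0$ by (3.2).
- If $j\in S'$ and the edge is negative, then $\Delta u_{j\to i}\le-u'_{j\to i}\le4W_{ij}m_j'$.
- If $j\in\Lambda$, Proposition 4.2 applies.

So, apart from the positive edges inside $S$, the positive parts of the $\Delta u_{j\to i}$ sum to at most
$$I_i=4\sum_{j\in S'}W_{ij}m_j'+2\sum_{j\in\Lambda\cap\mathcal V(i)}|s_{j\to i}||d_j|.$$
Let $\mathcal I=\sum_{i\in S}m_iI_i$, and define $\mathcal I'$ symmetrically. Since $m_i|s_{j\to i}|\le2|c_{ij}|$, Propositions 4.1(a) and 4.4 give
$$\mathcal I+\mathcal I'\le8(M+M')+4(P+P')\le728\,(M+M').\tag{4.4}$$

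**Proposition 4.5.** *We have $M\le2^{-16}\,\mathcal I$ and $M'\le2^{-16}\,\mathcal I'$.*

*Proof.* Let $S_l$ be the set of vertices of $S$ with rank $l$, and let $\mu_l=(\sum_{i\in S_l}m_i)^{1/2}$. Fix $l$, and put
$$K=A_l^{20},\qquad\eta(t)=1-e^{-t_+/K}.$$
The function $\eta$ is nondecreasing and subadditive, and $\eta(t)\le\min(1,\sqrt{t_+/K})$.

Consider a positive edge inside $S$. Since $L(a')/L(a)\ge e^{-(\Delta a)_+}$, we have
$$e^{-\Delta u}\ge1-\hat s+\hat s\,e^{-(\Delta a)_+}.$$
By concavity of $t\mapsto t^{1/K}$, this yields $\eta(\Delta u)\le\hat s\,\eta(\Delta a)$. Therefore, for $i\in S_{\le l}$,
$$\eta(\Delta a_{i\to j})\le e_i+\sum_{k\in S_{\le l}\setminus j}\hat s_{k\to i}\,\eta(\Delta a_{k\to i}),\qquad e_i=\sqrt{I_i/K}+\sum_{k\in S_{>l}}\hat s_{k\to i}.$$
The same inequality holds for $\eta(d_i)$, with no index excluded.

These inequalities can be iterated, because $\rho(B(\hat\kappa))<1$. Let $G$ be built from $\hat\kappa$ on $S_{\le l}$. By (4.1), we obtain
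$$\sqrt{m_i}\,\eta(d_i)\le\sum_{k\in S_{\le l}}G_{ik}\sqrt{m_k}\,e_k .$$

Now take Euclidean norms. On $S_l$ we have $\eta(d_i)\ge1/2$. By Proposition 4.1(b), $\|G\|\le A_l$. For $l'>l$, the block of $(\hat\kappa_{ik})$ between $S_{\le l}$ and $S_{l'}$ has norm at most $A_{l'}$, since its entries are bounded by those of the matrix $G$ on $S_{\le l'}$. Using (4.1) again,
$$\tfrac12\mu_l\le A_l\Big(A_l^{-10}\sqrt{\mathcal I}+\sum_{l'>l}A_{l'}\mu_{l'}\Big).$$
The sums $Y_l=\sum_{l'\ge l}A_{l'}\mu_{l'}$ thus satisfy
$$Y_l\le A_l^3\,Y_{l+1}+2A_l^{-8}\sqrt{\mathcal I},$$
and they vanish for large $l$. Since $A_0\cdots A_{l-1}\le A_l$, we get
$$Y_0\le2\sqrt{\mathcal I}\sum_lA_l^{-5}\le2^{-8}\sqrt{\mathcal I}.$$
Finally $M=\sum_lA_l\mu_l^2\le Y_0^2$. The bound on $M'$ is symmetric. ∎

*Proof of Theorem 2.1.* By (4.4) and Proposition 4.5, $M+M'=0$, so $S$ and $S'$ are empty. By Proposition 4.4, $x=x'$. The subfamily of Proposition 4.1 thus has a single member, and the original family has at most $\gamma^{-Cn}$. ∎

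## 5 Proliferation of fixed points above the threshold

To prove Theorem 2.2, we build a model that is symmetric under the permutations of $Q=5N$ cells, together with a stable fixed point at which all the cells have different beliefs. Its orbit then consists of $Q!$ fixed points. Throughout this section $N$ is fixed, and implied constants may depend on it.

### 5.1 Registers

We first allow some edge factors to vanish. A *register* is a triangle with a distinguished vertex, the *center*, to which some pendant vertices, the *terminals*, are attached. All its edges carry the factor $\mathbf 1_{\{\tau_i=\tau_j\}}$, and only the center has a field.

A *limit model* consists of disjoint registers and of further vertices, called *ordinary*. Terminals and ordinary vertices are joined by *bonds*, with factors $1+\beta\tau_i\tau_j$, $\beta\ge-1$. Each register and each ordinary vertex has one belief, and we set
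$$F(b)=\sum_{\text{ordinary}}\varphi(b_i)-\sum h_ib_i+\sum_{\text{bonds}}f_\beta(b_i,b_j).$$

For complex $z$, let $A(z)=I-H(z\kappa)$, where $H$ is formed from the bonds only and is indexed by the terminals and ordinary vertices. Let $D(z)$ be diagonal, equal to $1-z^2$ on terminals and to $1$ on ordinary vertices. Let $\Pi$ be the $0$–$1$ matrix that copies the value of each register to its terminals. Put
$$T(z)=-z^2\,\Pi^T(I-AD)^{-1}A\,\Pi .$$

**Proposition 5.1.** *Let $b$ be a critical point of $F$ with positive definite Hessian. Assume that the coefficients $\kappa$ of the bonds are small enough, in terms of the graph only. Assume also that $T(z)+T(z)^*$ is positive definite when $|z-e^{\pm2\pi\mathrm i/3}|\le1/20$. Replace the zeros of the edge factors by $\theta>0$. For small $\theta$, the resulting Ising model has a stable fixed point whose single and pair beliefs tend to those at $b$ as $\theta\to0$.*

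*Proof.* **The fixed point at $\theta=0$.** Give the bonds the messages defined by $b$. For a register with log-odds $x$, let $U_p$ be the sum of the bond messages entering the terminal $p$. Send $U_p$ from $p$ to the center and $x-U_p$ back, and put $x/2$ on the six directed edges of the triangle. The BP equations in the register reduce to $h+\sum_pU_p=0$, which is the critical point equation. This fixed point is *symmetric*, that is, invariant under the reflection of each triangle.

**Symmetric perturbations.** Let $\xi=zB\xi$, with $\xi$ symmetric and $|z|\le1$. Let $X$ be the vector of the sums of incoming bond components, and $\psi$ the vector of the sums of all components entering the centers.

In one register, put $Y=z\sum_pX_p$. Each triangle component $\ell$ entering the center satisfies $\ell=z^3(\ell+Y)$, and $\psi=2\ell+Y$. Hence $(1-z^3)\psi=(1+z^3)Y$. The total entering a terminal $p$ is $z\psi+(1-z^2)X_p$. By (3.5), $X=A(z\Pi\psi+DX)$. Eliminating $X$ gives
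$$\big[(1-z^3)I+(1+z^3)T(z)\big]\psi=0.\tag{5.1}$$
These relations also show that $\psi=0$ implies $\xi=0$.

The matrix $T$ and its derivative are small for $|z|\le1$. So (5.1) forces $\psi=0$ unless $z$ is within $1/20$ of a cube root of unity. In that case write (5.1) as $(\zeta+T(z))\psi=0$, where $\zeta=(1-z^3)/(1+z^3)$ has nonnegative real part. Near $e^{\pm2\pi\mathrm i/3}$, the hypothesis on $T$ gives $\psi=0$.

Near $1$, we have $|\zeta|\ge|z-1|$, and so $\|T(z)-T(1)\|\le|\zeta|$. The matrix $T(1)$ is the Schur complement of the normalized Hessian of $F$ onto the registers, and is thus positive definite. Therefore $\|(\zeta+T(1))\psi\|>|\zeta|\,\|\psi\|$ for $\psi\ne0$, and again $\psi=0$.

The Jacobian thus has spectral radius less than $1$ on symmetric vectors. The BP map is smooth in $\theta$ at $0$ and preserves symmetric messages. By the implicit function theorem, the symmetric fixed point persists for small $\theta$, and keeps this property.

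**Antisymmetric perturbations.** The remaining invariant subspaces consist of the vectors that change sign under the reflection of one triangle. Such a vector is supported on that triangle. There, $J^3$ multiplies it by the product of three slopes, which lies in $(0,1)$ when $\theta>0$. ∎

### 5.2 Breaking the permutation symmetry

Let $t>0$ be small, and let $\vartheta_k=(2k-1)\pi/(8Q)$ for $1\le k\le2Q$. The cell $v\in\{1,\dots,Q\}$ consists of a register with terminals $p_v,q_v,\tilde p_v$ and of an ordinary vertex $r_v$. There are also $2Q$ shared ordinary vertices $o_k$. This makes $9Q$ vertices. The bonds are as follows.

| Bond | $\beta$ |
|---|---|
| $p_vq_{v'}$, for all $v,v'$, including $v=v'$ | $-1$ |
| $p_v\tilde p_v$ | $-t^2$ |
| $r_vp_v$ and $r_vq_v$ | $1$ |
| $r_vo_k$, for all $v,k$ | $t^{-2}\cot^2\vartheta_k$ |

Each register has field $h=-2t^2-2Qt^3$, and each $r_v$ has field $2\log t$. Write the beliefs of the register $v$, of $r_v$ and of $o_k$ as
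$$a_v,\qquad t^2\mu_v,\qquad\frac{t^3y_k}{2\cos^2\vartheta_k}.$$

**Proposition 5.2.** *For small $t$, the fields of the $o_k$ can be chosen so that $F$ has a critical point with $a_v=vt^4$ that satisfies the hypotheses of Proposition 5.1.*

*Proof.* **The critical point.** From (3.3) we get, for fixed $c>0$,
$$f_{-t^2}(a,a)=t^2a^2+O(t^4),\qquad f_1(a,t^2\mu)=-t^2\mu\log(1+a)+O(t^4),$$
$$f_{c/t^2}(t^2\mu,t^3y)=-t^3y\log(1+c\mu)+O(t^4).$$
For the last formula, write $\pi=t^3\pi'$; at $t=0$, the equation for $\pi'$ has the simple root $c\mu y/(1+c\mu)$. Also,
$$\varphi(t^2\mu)-2t^2\mu\log t=t^2(\mu\log\mu-\mu)+O(t^4).$$
All these functions are analytic near $t=0$, $a=0$, $\mu=1$, so the expansions may be differentiated.

It follows that $F$ has a nondegenerate local minimum in $\mu_v$ at $(1+a_v)^2+O(t)$. After eliminating these variables, and up to terms that depend on a single $y_k$,
$$F=\sum_{v,v'}f_{-1}(a_v,a_{v'})+\sum_v\big(V(a_v,y)-ha_v\big),$$
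where
$$V(a,y)=-t^2(1+2a)-t^3\sum_k\frac{y_k\log\big(1+(1+a)^2\cot^2\vartheta_k\big)}{2\cos^2\vartheta_k}+O(t^4),$$
$$f_{-1}(a,b)=(1-a-b)\log(1-a-b)-(1-a)\log(1-a)-(1-b)\log(1-b).$$

Let $U(a)=V(a,y)-ha+2\sum_vf_{-1}(a,vt^4)$. Then
$$t^{-3}U'(a)=2Q-\sum_ky_k\,\frac{1+a}{\sin^2\vartheta_k+(1+a)^2\cos^2\vartheta_k}+O(t).$$
With $\omega=-a/(2+a)$, the fraction is the Poisson kernel $1+2\sum_{j\ge1}\omega^j\cos2j\vartheta_k$. So, at $t=0$, the first $2Q$ Taylor coefficients of $t^{-3}U'$ at $a=0$ vanish exactly when
$$\sum_ky_k=2Q,\qquad\sum_ky_k\cos2j\vartheta_k=0\quad(1\le j<2Q).$$
These are the equations of Gauss–Chebyshev quadrature [4]. They form an invertible linear system, whose solution is $y=\mathbf 1$.

Consider the $2Q$ successive divided differences of $t^{-3}U'$ at the nodes $vt^4$, each taken twice. They are analytic in $(t,y)$, and at $t=0$ they are these Taylor coefficients. The implicit function theorem gives $y=\mathbf 1+O(t)$ such that
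$$U'(vt^4)=U''(vt^4)=0,\qquad v=1,\dots,Q.$$
Choose the field of $o_k$ so that $\partial F/\partial y_k=0$. We now have a critical point with $a_v=vt^4$.

**The Hessian.** Since $U''(a_v)=0$, the $aa$ block is $2\mathcal C$, where
$$\mathcal C_{vv'}=\frac1{1-a_v-a_{v'}}=\sum_{j\ge0}e_j(a_v)e_j(a_{v'}),\qquad e_j(a)=\frac{a^j}{(1-a)^{j+1}}.$$
This matrix is positive definite, because the $a_v$ are distinct. The $yy$ block is at least $t^3I/4$. The mixed entries are $t^3R_k(a_v)$, where the functions $R_k$ are analytic and bounded near $0$, uniformly in $t$.

Interpolate $(1-a)R_k(a)$ at the $a_v$ by a polynomial of degree less than $Q$ in $a/(1-a)$. Its coefficients stay bounded as $t\to0$. So at these nodes $R_k$ is a bounded linear combination of $e_0,\dots,e_{Q-1}$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_v\xi_vR_k(a_v)\Big)^2=O(\xi^T\mathcal C\xi)$$
uniformly in $\xi$. The Schur complement of the $yy$ block is therefore at least $(2-O(t^3))\,\mathcal C$, and the Hessian is positive definite.

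**The other cube roots of unity.** By (3.3), the coefficients $\kappa$ of the four kinds of bonds are, in the order of the table,
$$-\sqrt{a_va_{v'}}+O(t^8),\qquad-t^2a_v(1+O(t)),\qquad t\sqrt{a_v}\,(1+O(t)),\qquad O(t^{1/2}).$$
They all tend to $0$. We have $\|A\|=O(t^{1/2})$ and $\|A\Pi\|=O(t^3)$, so
$$T=-z^2\,\Pi^T(A+ADA)\Pi+O(t^{13/2}).$$
Let $\alpha=(\sqrt{a_v})_v$. Up to errors $O(t^7)$,
$$\Pi^TA\Pi=-2z\,\alpha\alpha^T-2t^2(z+z^2)\operatorname{diag}(a),\qquad\Pi^TADA\Pi=4t^2z^2\operatorname{diag}(a).$$
Hence
$$T(z)=2z^3\alpha\alpha^T+2t^2(z^3-z^4)\operatorname{diag}(a)+O(t^{13/2}).$$
For $|z-e^{\pm2\pi\mathrm i/3}|\le1/20$, we have $\operatorname{Re}z^3>0$ and $\operatorname{Re}(z^3-z^4)\ge1$. The Hermitian part of $T(z)$ is then at least $t^6I$ for small $t$. ∎

### 5.3 Reading out the patterns

*Proof of Theorem 2.2.* Fix a small $t$. The model of Section 5.2 is invariant under the permutations of the cells. For each permutation $\varpi$ of $\{1,\dots,Q\}$, it therefore has a critical point with $a_v=\varpi(v)t^4$ that satisfies the hypotheses of Proposition 5.1.

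Add $N$ output registers, each with two terminals and no field. This brings the number of vertices to $9Q+5N=50N$. Let $i_l$ be the center of the $l$-th one, and $b_l$ its belief. Let $\lambda>0$ be small. Join the two terminals by a bond with $\beta=-\lambda/2$. Join one of them to $\tilde p_{2l-1}$ and to $\tilde p_{2l}$, with $\beta=\lambda/((N+1)t^4)$ and $\beta=-\lambda/((N+1)t^4)$ respectively.

Since $f_\beta(a,b)=-\beta ab+O(\beta^2)$, this adds to $F$ the term
$$\lambda\sum_l\Big(\frac{b_l^2}2-b_l\,\frac{a_{2l-1}-a_{2l}}{(N+1)t^4}\Big)+O(\lambda^2),$$
where the constants now depend on $t$.

Given $k\in\{1,\dots,N\}^N$, there is a permutation with $\varpi(2l-1)-\varpi(2l)=k_l$ for all $l\le N$. Indeed, choose successively $\varpi(2l)\in\{1,\dots,4N\}$. At step $l$, the values already used exclude at most $4(l-1)$ choices.

Divide the critical point equations of the output registers by $\lambda$. At $\lambda=0$, the full system then has an invertible block triangular Jacobian. For small $\lambda$, we obtain a critical point with
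$$b_l=\frac{k_l}{N+1}+O(\lambda).$$

The new diagonal block of the Hessian is $\lambda I+O(\lambda^2)$. The new diagonal block of $T(z)$ is $\lambda z^3\operatorname{diag}(b_l(1-b_l))+O(\lambda^2)$. In both matrices, the off-diagonal blocks and the change in the old block are $O(\lambda)$. Taking Schur complements shows that the hypotheses of Proposition 5.1 still hold for small $\lambda$. There are finitely many $k$, so one choice of $\lambda$, and then of $\theta$, gives a stable fixed point for each of them.

It remains to bound $\rho(|J|)=\rho(B(|\kappa|))$. With weight $1$ on the register edges and weight $0$ on the bonds, this spectral radius is $1$, because each register has a single cycle. The graph is fixed, and the weights of the bonds tend to $0$ as $\theta$, $\lambda$ and $t$ tend to $0$ in this order. By continuity and monotonicity of the spectral radius, $\rho(|J|)<1+\epsilon$ for a suitable choice. ∎

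**Remark.** These models are finely tuned, and BP converges very slowly on them. Their fixed points are states of the algorithm, and we do not claim that they approximate the marginals of the Gibbs measure.

## 6 Conclusion and perspectives

With a fixed margin on $\rho(|J|)$, BP stores at most a bounded number of bits per spin, however dense the graph and however precise its parameters. For ferromagnets, a fixed spectral gap is enough for this conclusion. As soon as $\rho(|J|)$ may exceed $1$, the ordinary parallel algorithm can store on the order of $\log n$ bits per spin.

Several questions are left open.

- We do not know whether the dependence on $\gamma$ in Theorem 2.1 is necessary. The total number of stable fixed points of a ferromagnet might be at most $C^n$.
- The models of Section 5 are both frustrated and close to instability. It is not settled whether the bound $\rho(J)\le1-\gamma$ alone implies an exponential count for frustrated models.
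- For $r>1$, the order of $\log\mathcal N_r(n)$ lies between $n\log n$ and the algebraic bound $n^2$ of [13, 14].
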